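# A SHORT CONVERGENCE PROOF FOR SABER UNDER SECOND-ORDER DATA HETEROGENEITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SABER is a federated method that combines local proximal steps with a recursive gradient estimator, refreshed with probability $p$. Its main guarantee concerns differentiable, possibly nonconvex objectives that are bounded below and whose clients all have second-order heterogeneity at most $\delta$. For a stepsize $\eta\le\sqrt p/(4\delta)$, it bounds the expected squared gradient norm, averaged over $K$ iterations, by $16(f(\mathbf w_0)-f_*)/(\eta K)$. We give a shorter proof under the same assumptions and for the same stepsizes, with 16 replaced by 5. The proof applies textbook inequalities to the difference between the local subproblem and the global objective, which is smooth and strongly convex. It needs neither a Lyapunov function nor a lower bound on the step length.

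## 1 INTRODUCTION

In federated learning, $M$ clients cooperate to solve

$$\min_{\mathbf w\in\mathbb R^d} f(\mathbf w)\stackrel{\text{def}}{=}\frac1M\sum_{m=1}^M f_m(\mathbf w). \tag{1}$$

Mishchenko et al. (2023) introduced SABER and showed that it finds approximately stationary points of (1) when the clients' losses have similar curvature, even if the losses are neither convex nor Lipschitz smooth. Their analysis is built around the step length $\|\mathbf w_{k+1}-\mathbf w_k\|$. Three lemmas compare it with the decrease of $f$, the error of the gradient estimator, and the next gradient. A Lyapunov function with a tuned weight then combines the three.

We work instead with the *gap* between the client's subproblem and $f$. This function is smooth and strongly convex. Its gradient at the old iterate is the estimator's error, and its gradient at the new iterate is minus the gradient of $f$. Comparing its values at these two points with its minimum gives a descent inequality directly in terms of $\|\nabla f(\mathbf w_{k+1})\|^2$. This one comparison replaces Lemmas 1 and 3 of the original analysis. It then remains to show that the estimator's total squared error is a small fraction of the total squared gradient.

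### 1.1 RELATED WORK

**Proximal methods under similarity.** The algorithm and its rate are due to Mishchenko et al. (2023). Karagulyan et al. (2024) analyze SPAM, a variant with a momentum estimator, also through a Lyapunov function. They point out that only decrease and stationarity of the subproblem are needed, and we use this formulation. Jiang et al. (2025, Theorem 3.1) treat the same subproblem with a fixed client and an arbitrary estimator. Their bound involves the sums of squared gradients, step lengths and estimator errors. We also sum over iterations, but the step length appears in neither of our lemma statements.

**Variance reduction.** The estimator is PAGE (Li et al., 2021), a loopless form of SARAH (Nguyen et al., 2017). The variance identity that opens the proof of our Lemma 2 is the standard one, and it is also the basis of Lemma 2 of Mishchenko et al. (2023).

**Surrogate functions.** The idea of studying a surrogate minus the objective comes from majorization-minimization. Mairal (2013; 2015) assumes this difference to be smooth and, when it is nonnegative, bounds its gradient by its value. That is the argument of our Lemma 1 when the gradient estimate is exact. With an inexact estimate the surrogate need not majorize $f$. What we add is that strong convexity of the gap controls this failure, through the inequality of Polyak (1963), and also closes the variance recursion.

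## 2 SETTING AND MAIN RESULT

Write $h_m\stackrel{\text{def}}{=}f_m-f$, so that $\sum_m h_m=0$. We take the heterogeneity condition in the per-client form used by Mishchenko et al. (2023, Appendix A.1).

**Assumption 1.** Each $f_m$ is differentiable, $f\ge f_*>-\infty$, and for all $m$ and all $\mathbf x,\mathbf y\in\mathbb R^d$,

$$\|\nabla h_m(\mathbf y)-\nabla h_m(\mathbf x)\|\le\delta\|\mathbf y-\mathbf x\|. \tag{2}$$

**Algorithm (SABER).** Fix $\mathbf w_0$, $\eta>0$ and $p\in(0,1]$. Set $\mathbf v_0=\nabla f(\mathbf w_0)$ and draw a client $m_0$. For $k=0,1,\dots$, repeat two steps.

1. Client $m_k$ forms
$$\phi_k(\mathbf w)\stackrel{\text{def}}{=}f_{m_k}(\mathbf w)+\langle\mathbf v_k-\nabla f_{m_k}(\mathbf w_k),\mathbf w-\mathbf w_k\rangle+\frac1{2\eta}\|\mathbf w-\mathbf w_k\|^2$$
and returns a minimizer or, more generally, any point $\mathbf w_{k+1}$ with
$$\phi_k(\mathbf w_{k+1})\le\phi_k(\mathbf w_k),\qquad\nabla\phi_k(\mathbf w_{k+1})=0. \tag{3}$$

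2. A uniformly random client $j=m_{k+1}$ and a coin are drawn, independently of each other and of the past. The coin selects
$$\mathbf v_{k+1}=\begin{cases}\nabla f(\mathbf w_{k+1})&\text{with probability }p,\\ \mathbf v_k+\nabla f_j(\mathbf w_{k+1})-\nabla f_j(\mathbf w_k)&\text{with probability }1-p.\end{cases}$$

**Theorem 1.** *Let Assumption 1 hold and let $4\eta\delta\le\sqrt p$. Then, for every $K\ge1$, the iterates of SABER satisfy*

$$\frac1K\sum_{k=1}^K\mathbb E\left[\|\nabla f(\mathbf w_k)\|^2\right]\le\frac{5\,(f(\mathbf w_0)-f_*)}{\eta K}.$$

This implies Theorem 1 of Mishchenko et al. (2023), where the constant is 16.

## 3 ANALYSIS

Throughout this section, the hypotheses of Theorem 1 are in force unless stated otherwise.

### 3.1 THE GAP FUNCTION

Define $\psi_k\stackrel{\text{def}}{=}\phi_k-f$, and name its gradients at the two ends of the step:

$$\mathbf e_k\stackrel{\text{def}}{=}\nabla\psi_k(\mathbf w_k)=\mathbf v_k-\nabla f(\mathbf w_k),\qquad \mathbf g_{k+1}\stackrel{\text{def}}{=}-\nabla\psi_k(\mathbf w_{k+1})\stackrel{(3)}{=}\nabla f(\mathbf w_{k+1}). \tag{4}$$

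Up to an affine term, $\psi_k$ equals $\frac1{2\eta}\|\cdot\|^2+h_{m_k}$. Since $\delta\le\frac1{4\eta}$, condition (2) gives

$$\mu\|\mathbf y-\mathbf x\|^2\le\langle\nabla\psi_k(\mathbf y)-\nabla\psi_k(\mathbf x),\mathbf y-\mathbf x\rangle\le L\|\mathbf y-\mathbf x\|^2,\qquad \mu\stackrel{\text{def}}{=}\frac3{4\eta},\quad L\stackrel{\text{def}}{=}\frac5{4\eta}. \tag{5}$$

Thus $\psi_k$ is $\mu$-strongly convex and $L$-smooth, and its minimum value $\psi_k^*$ obeys the textbook bounds (Nesterov, 2018, Section 2.1)

$$\frac1{2L}\|\nabla\psi_k(\mathbf x)\|^2\le\psi_k(\mathbf x)-\psi_k^*\le\frac1{2\mu}\|\nabla\psi_k(\mathbf x)\|^2. \tag{6}$$

Indeed, integrating (5) along a segment places $\psi_k(\mathbf y)$ between the quadratics $\psi_k(\mathbf x)+\langle\nabla\psi_k(\mathbf x),\mathbf y-\mathbf x\rangle+\frac c2\|\mathbf y-\mathbf x\|^2$ with $c=\mu$ and $c=L$. Minimizing all three functions over $\mathbf y$ gives (6). Note also that $\phi_k\ge f_*+\psi_k$ is coercive, so a point satisfying (3) always exists.

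### 3.2 TWO LEMMAS

The first lemma is deterministic and does not depend on how $\mathbf v_k$ is constructed.

**Lemma 1.** *For every $k\ge0$,*

$$f(\mathbf w_k)-f(\mathbf w_{k+1})\ge\frac{2\eta}5\|\mathbf g_{k+1}\|^2-\frac{2\eta}3\|\mathbf e_k\|^2.$$

The second bounds the next error by the same two quantities.

**Lemma 2.** *For every $k\ge0$,*

$$\mathbb E\left[\|\mathbf e_{k+1}\|^2\right]\le(1-p)\,\mathbb E\left[\|\mathbf e_k\|^2\right]+\frac{2p}9\,\mathbb E\left[\|\mathbf e_k\|^2+\|\mathbf g_{k+1}\|^2\right].$$

Theorem 1 follows by summing each lemma over $k$. The three proofs are in Appendix A.

### 3.3 REMARKS

**Inexact local solutions.** Stationarity in (3) is used only to identify $\mathbf g_{k+1}$ in (4). If we assume just $\phi_k(\mathbf w_{k+1})\le\phi_k(\mathbf w_k)$, the proofs apply unchanged to $\mathbf g_{k+1}=\nabla f(\mathbf w_{k+1})-\nabla\phi_k(\mathbf w_{k+1})$. If in addition $\mathbb E[\|\nabla\phi_k(\mathbf w_{k+1})\|^2]\le\varepsilon^2$ for all $k$, it follows that

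$$\frac1K\sum_{k=1}^K\mathbb E\left[\|\nabla f(\mathbf w_k)\|^2\right]\le\frac{10\,(f(\mathbf w_0)-f_*)}{\eta K}+2\varepsilon^2.$$

**Averaged heterogeneity.** Suppose also that $\frac1M\sum_m\|\nabla h_m(\mathbf y)-\nabla h_m(\mathbf x)\|^2\le\bar\delta^2\|\mathbf y-\mathbf x\|^2$ for all $\mathbf x,\mathbf y$. Inequality (5) needs only $4\eta\delta\le1$, and the proof of Lemma 2 works with $\bar\delta$ in place of $\delta$. The bound of Theorem 1 therefore holds whenever $4\eta\delta\le1$ and $4\eta\bar\delta\le\sqrt p$. Since (2) holds with $\delta=\sqrt M\,\bar\delta$, the second condition alone suffices when $p\le1/M$.

## A THEORY

### A.1 PROOF OF LEMMA 1

*Proof.* The step does not increase $\phi_k=f+\psi_k$, so

$$f(\mathbf w_k)-f(\mathbf w_{k+1})\ge\big[\psi_k(\mathbf w_{k+1})-\psi_k^*\big]-\big[\psi_k(\mathbf w_k)-\psi_k^*\big]\stackrel{(6)}{\ge}\frac{\|\mathbf g_{k+1}\|^2}{2L}-\frac{\|\mathbf e_k\|^2}{2\mu},$$

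where $\frac1{2L}=\frac{2\eta}5$ and $\frac1{2\mu}=\frac{2\eta}3$. □

### A.2 PROOF OF LEMMA 2

*Proof.* Let $\mathbb E_k$ denote expectation given the history up to and including $\mathbf w_{k+1}$. A refresh gives $\mathbf e_{k+1}=0$. Otherwise $\mathbf e_{k+1}=\mathbf e_k+\boldsymbol\xi$, where $\boldsymbol\xi=\nabla h_j(\mathbf w_{k+1})-\nabla h_j(\mathbf w_k)$. As $j$ is uniform and $\sum_m h_m=0$, we have $\mathbb E_k[\boldsymbol\xi]=0$, and hence

$$\mathbb E_k\left[\|\mathbf e_{k+1}\|^2\right]=(1-p)\left(\|\mathbf e_k\|^2+\mathbb E_k\left[\|\boldsymbol\xi\|^2\right]\right).$$

The left inequality in (5) and Cauchy–Schwarz give $\mu\|\mathbf w_{k+1}-\mathbf w_k\|\le\|\mathbf e_k+\mathbf g_{k+1}\|$. Together with (2), this yields

$$\|\boldsymbol\xi\|^2\le\frac{\delta^2}{\mu^2}\|\mathbf e_k+\mathbf g_{k+1}\|^2\stackrel{4\eta\delta\le\sqrt p}{\le}\frac p9\|\mathbf e_k+\mathbf g_{k+1}\|^2\le\frac{2p}9\left(\|\mathbf e_k\|^2+\|\mathbf g_{k+1}\|^2\right).$$

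Substitute this above, bound its factor $1-p$ by 1, and take expectations. □

### A.3 PROOF OF THEOREM 1

*Proof.* Set

$$E\stackrel{\text{def}}{=}\sum_{k=0}^{K-1}\mathbb E\left[\|\mathbf e_k\|^2\right],\qquad G\stackrel{\text{def}}{=}\sum_{k=1}^{K}\mathbb E\left[\|\mathbf g_k\|^2\right].$$

Both are finite by induction: if $f(\mathbf w_k)$ and $\|\mathbf e_k\|^2$ are integrable, then so are $f(\mathbf w_{k+1})$ and $\|\mathbf g_{k+1}\|^2$ by Lemma 1 and $f\ge f_*$, and so is $\|\mathbf e_{k+1}\|^2$ by Lemma 2.

Sum Lemma 2 over $k=0,\dots,K-1$. Because $\mathbf e_0=0$, the left-hand sides add up to at least $E$. Thus $E\le(1-p)E+\frac{2p}9(E+G)$, that is, $E\le\frac27G$. Summing Lemma 1 over the same range and taking expectations now gives

$$f(\mathbf w_0)-f_*\ge\frac{2\eta}5G-\frac{2\eta}3E\ge\left(\frac25-\frac4{21}\right)\eta G=\frac{22}{105}\,\eta G\ge\frac{\eta G}5.$$

Since $\mathbf g_k=\nabla f(\mathbf w_k)$ by (4), dividing by $\eta K/5$ proves the theorem. □
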